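# Exact Decay Rates of Assertion Violations in Probabilistic Counter Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the assertion violation probability $p_n$ of a probabilistic program decays as its input grows along a ray. The programs have integer variables, constant increments, and linear guards whose truth values change a bounded number of times per run. They may also use zero tests from a fixed family arbitrarily often. We classify the problem according to this family.

(i) Without such zero tests, $p_n^{1/n}$ converges along residue classes to algebraic numbers that can be computed exactly. Exponential pre fixed-points, combined by finite sums and Presburger case distinctions, certify these rates with only a polynomial overhead. No termination or irreducibility assumption is needed.

(ii) Suppose the zero tests are nested and the running time has an exponential tail beyond $O(n)$, with a known constant. Then the rates exist and can be computed to any precision. They may be transcendental, and their equality with a rational number is undecidable.

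(iii) With two zero tests that are not nested, the rates cannot be approximated.

## 1 Introduction

***Assertion Violation Bounds.*** A basic task in the analysis of probabilistic programs is to bound the probability that an assertion fails. This probability is often exponentially small in the input. Early methods derived such bounds from concentration inequalities [2, 3, 4]. Wang, Sun, Fu, Chatterjee and Goharshady [1] improved on them by synthesizing pre fixed-points of the form $\exp(\mathbf a\cdot x+b)$ through convex programming.

***Two Kinds of Completeness.*** The algorithm of [1] is complete for its template: given an invariant, it finds a near-optimal bound of that shape. This does not say whether the bound decays at the true rate, and sometimes it does not (Section 3.2). Proof rules that are complete for the true probability [5, 6, 7] allow certificates too general to yield an algorithm for the rate. Two questions remain. Can the true rate be computed? Do exponential certificates suffice to prove it?

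***Our Contributions.*** We answer these questions for programs with constant increments whose linear guards change truth value boundedly often. This class contains the benchmarks of [1]. We then add unrestricted zero tests from a family $\mathcal Z$ and determine how far computability extends.

- In Section 5, for $\mathcal Z=\emptyset$, we compute the rates exactly as algebraic numbers (Theorem 5.4). We also construct piecewise exponential pre fixed-points that attain them (Theorem 5.3).
- In Section 6, for nested zero tests and concentrated running time, we prove that the rates exist and compute them to any precision (Theorem 6.2).
- In Section 7, we show that one zero test makes exact comparison undecidable, and that two non-nested tests rule out approximation (Theorem 7.1). Every family is empty, is a nonempty chain, or contains two non-nested sets, so these cases cover all families.

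***Novelty.*** Large deviation results for constrained walks usually assume that the walk can move freely between nearby states. Programs lack this property, and a change of the input by a constant can change the rate. We replace the assumption by a version of the decomposition used to decide reachability in vector addition systems with states (VASS). The "perfectness" that this decomposition achieves has two quantitative consequences. It supplies the constraint qualification for convex duality between exponential templates and relative entropy. It also lets us realize near-optimal frequencies by enough actual runs. The upper and lower bounds therefore meet.

***Limitations.***

- (a) We treat constant increments, rather than all the affine updates of [1], and no nondeterminism.
- (b) We determine the exponential order of $p_n$, not its subexponential factors.
- (c) Completeness of certificates is proved only for $\mathcal Z=\emptyset$.
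- (d) No primitive recursive algorithm exists even for $\mathcal Z=\emptyset$, and we report no implementation.

## 2 Preliminaries

***Additive Transition Systems.*** We use the probabilistic transition systems (PTSs) of [1, 2] with additive updates. A *state* $(\ell,x)$ consists of one of finitely many locations and a valuation $x\in\mathbb Z^d$. Runs stop at two terminal locations, $\ell_{\rm t}$ (termination) and $\ell_{\rm f}$ (violation).

At any other state, the guards select one transition. A transition is a finite list of *forks*, each with a destination, a positive rational probability and an increment in $\mathbb Z^d$. The probabilities sum to one. One fork is drawn and applied.

We write $\mathrm{vpf}(\sigma)$ for the probability of reaching $\ell_{\rm f}$ from $\sigma$. A *pre fixed-point* is a nonnegative function $f$ on states that equals $1$ at $\ell_{\rm f}$, equals $0$ at $\ell_{\rm t}$, and elsewhere is at least its expected value after one step. Every pre fixed-point satisfies $\mathrm{vpf}\le f$ [1, Section 4].

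***Tests.*** Let $\mathcal Z$ be a family of nonempty sets of variables. The *zero test* for $Z\in\mathcal Z$ asks whether all variables in $Z$ are zero. The tests are *nested* if $\mathcal Z$ is a chain under inclusion.

Each nonterminal location *watches* a finite set of integer inequalities $\mathbf a\cdot x\ge b$. This set includes $z\ge0$ for every $z\in\bigcup\mathcal Z$. Each truth assignment to the watched inequalities and the zero tests selects one transition.

***Modes and Switches.*** The *mode* of a nonterminal state is its set of watched inequalities together with their truth values. Each terminal location has a mode of its own. A step that changes the mode is a *switch*.

A mode has one *slack* per inequality: $\mathbf a\cdot x-b$ if the inequality is true, and $b-1-\mathbf a\cdot x$ if it is false. A valuation agrees with the mode exactly when all slacks are nonnegative.

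**Definition 2.1.** A *$\mathcal Z$-program* consists of such a PTS, nonterminal initial states $\sigma_n=(\ell_{\rm init},\mathbf b+n\mathbf v)$ for $n\in\mathbb N$ with $\mathbf b,\mathbf v\in\mathbb Z^d$, and a number $k$ such that no run from any $\sigma_n$ has more than $k$ switches.

Variables may oscillate freely, and thresholds that depend on $n$ are read-only variables. For instance, take a sequence of loops whose guards and inner assertions are conjunctions of linear inequalities, and whose bodies branch only on coins and bounded variables. This is an $\emptyset$-program, because the mode changes only when a loop ends. Tests on monotone quantities can be added. The benchmarks of [1] have this form once decimals are rescaled and variables of fixed range are stored in the location.

***Concentration.*** A program is *concentrated*, with integer constant $\chi\ge1$, if its running time $T$ from $\sigma_n$ satisfies
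$$\Pr[T>t]\le \exp\big(\chi(n+1)-t/\chi\big)\qquad\text{for all } n,t. \tag{1}$$
A linear deadline implies (1). So does a linear ranking supermartingale with bounded differences [3].

***The Decay Rate Problem.*** Put $p_n=\mathrm{vpf}(\sigma_n)$. Since $p_n$ may depend on divisibility properties of $n$, we ask for a period $M$ and the limits of $p_n^{1/n}$ along the residue classes modulo $M$.

## 3 Illustration and Motivating Examples

### 3.1 A Race

Scale the tortoise-hare race of [1] so that the tortoise starts at $x=2n$, the hare starts at $y=0$, and the finish is at $5n$. Each round adds $1$ to $x$ and, with probability $1/2$, adds $2$ to $y$. The assertion fails if the hare wins.

The function $3^{5n-x}\,5^{(y-5n)/2}$ is preserved in expectation and is at least $1$ upon failure. Hence $p_n\le(27/5^{5/2})^n$. Conversely, the hare wins if it jumps in slightly more than $5/6$ of the first $3n$ rounds. By Stirling's formula, this gives the same rate. So an optimal template is matched by an optimal choice of frequencies.

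### 3.2 A Walk Trapped near the Boundary

Fix an even $b\ge2$ and consider the following program.

```
x := b; y := 0; t := n
while x ≥ 0 and y ≥ 0:
    assert(t ≥ 1); t := t - 1
    add (1,-1), (-1,1) or (-1,-1) to (x,y), each with probability 1/3
```

Garbit and Raschel [9, Proposition 10] show that its rate is $\frac23\cos\frac{\pi}{b+2}$. A single template $\exp(\alpha x+\beta y+\gamma t+c)$ at the loop head must satisfy
$$e^\gamma\ge\tfrac13\big(e^{\alpha-\beta}+e^{\beta-\alpha}\big)\ge\tfrac23 .$$
For even $n$, the valuation $(b,0,0)$ is reachable and fails the assertion. So the template proves nothing below $(2/3)^n$. The remedy is to detect that $x$ and $y$ are bounded and to move them into the control graph. Section 4 finds such refinements in general.

### 3.3 Counting Returns

```
x := 0; y := 0; c := n; t := 20n
while x ≥ 0 and y ≥ 0 and t ≥ 1:
    x := x ± 1; y := y ± 1; t := t - 1      (two fair coins)
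    if x = 0 and y = 0: c := c - 1
    assert(c ≥ 1)
```

This program has one zero test and a deadline. The expected number of visits to the origin before the walk leaves the quadrant is
$$\sum_{i\ge0}\mathrm{Cat}_i^2\,16^{-i}=\frac{16}{\pi}-4 .$$
Here $\mathrm{Cat}_i$ is the $i$-th Catalan number, and the value follows from Gauss's formula ${}_2F_1(-\frac12,-\frac12;1;1)=4/\pi$. The return probability is therefore
$$\rho=\frac{16-5\pi}{16-4\pi}.$$

We have $\mathrm{Cat}_i^2\,16^{-i}\le1/(\pi i^3)$ and $\rho\ge1/16$. So an excursion conditioned to return has mean length at most $16\pi/3<20$. The law of large numbers gives $p_n=(1-o(1))\rho^n$, and the rate is transcendental.

## 4 A Duality Approach to Decay Rates

We describe the violating runs by finitely many *schemes*, refine the schemes until they are *perfect*, and prove a duality theorem for perfect schemes.

### 4.1 Schemes

Fix a finite alphabet $\Sigma$. Each letter $a$ has an *effect* $\Delta(a)\in\mathbb Z^d$ and a positive rational *weight* $\mathrm{wt}(a)$. Effects add and weights multiply along words. The weight of a set of words is the sum of their weights.

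**Definition 4.1.** We define three notions by simultaneous induction on *depth*.

- A *block language* of depth $0$ consists of one letter. A block language of depth $i+1$ is a set of nonempty words, presented as a finite union of languages of schemes of depth at most $i$. Its words are *blocks*.

- A *component* is a finite strongly connected multigraph, possibly a single node without edges. It has an entry node, an exit node, and an integer matrix $A$ with $d$ columns, whose rows are its *counters*. Every edge carries a nonempty block language. We require:

  **(U)** The languages on the edges leaving a node are disjoint, and their union is prefix-free.

  A *walk* is a path with a block chosen on each edge. By (U), a walk from a given node can be identified with its word.

- A *scheme* $S$ is a sequence $C_0a_1C_1\cdots a_mC_m$ together with a finite system $\Phi$ of linear inequalities with integer coefficients. Each $C_j$ is a component, and each *bridge* $a_j$ is a letter or the empty word. The unknowns of $\Phi$ include $n,\delta_j,c_j,c'_j$, and $\Phi$ contains
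  $$n\ge0,\qquad c_j\ge0,\qquad c'_j\ge0,\qquad c'_j=c_j+A_j\delta_j .$$

The depth of a component or scheme is the largest depth of its block languages, or $0$ if there are none.

An *execution* of $S$ is a word $w_0a_1w_1\cdots a_mw_m$ with an integer solution of $\Phi$ such that, for each $j$:

- $w_j$ is a walk from entry to exit in $C_j$, and $\Delta(w_j)=\delta_j$;
- $c_j+A_j\Delta(u)\ge0$ for every prefix $u$ of the word $w_j$.

The *language* of $S$ is the set of words of its executions. We write $L_n(S)$ for those with a given value of $n$.

The weights are *substochastic* for $S$ if the blocks leaving each node have total weight at most $1$, and the same holds recursively in the schemes presenting the block languages. By (U) and Kraft's inequality, this is automatic when $\mathrm{wt}(\Sigma)\le1$.

For a program, a letter is a pair consisting of a fork and the mode reached. Its effect and weight are the increment and probability of the fork.

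**Proposition 4.2** (Proof in Appendix A.1). *Let $\mathcal Z$ be a chain, possibly empty. From a $\mathcal Z$-program one can compute finitely many schemes $S$ with substochastic weights such that, for every $n$, the violating runs from $\sigma_n$ are exactly the words of $\bigcup_S L_n(S)$.*

### 4.2 Perfect Schemes

A *loop* of $C_j$ is a nonempty walk that starts at the entry and stops at its first return there. The effects of the loops generate a convex cone $D_j$ and a group $\Lambda_j$. Let $\Gamma_j$ be the closure of $D_j$. Its relative interior satisfies $\operatorname{ri}\Gamma_j\subseteq D_j$.

A closed walk at any node has its effect in $\Gamma_j\cap\Lambda_j$, since it can be repeated arbitrarily often inside a closed walk at the entry.

Fix a walk $\bar w_j$ from exit to entry. Every execution satisfies $\delta_j+\Delta(\bar w_j)\in\Gamma_j\cap\Lambda_j$. We use the following terms.

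- An integer solution of $\Phi$ is *admissible* if $\delta_j+\Delta(\bar w_j)\in\Lambda_j$ for all $j$.
- $K_\Phi$ is the cone of real solutions of $\Phi$ with its constant terms removed.
- $K$ is the subcone of $K_\Phi$ on which $\delta_j\in\Gamma_j$ for all $j$.
- A coordinate of $c_j$ or $c'_j$ is *pinned* if $\Phi$ contains an equation fixing it to a constant.
- A point $\kappa\in K$ is *interior* if $\delta_j(\kappa)\in\operatorname{ri}\Gamma_j$ for all $j$ and all its unpinned counter coordinates are positive.

An *up-pump* of $C_j$ is a closed walk at the entry that strictly increases every counter pinned in $c_j$, and keeps these counters nonnegative when they start at their pinned values. A *down-pump* is a closed walk at the exit that strictly decreases every counter pinned in $c'_j$, and keeps these counters nonnegative when they end at their pinned values.

**Definition 4.3.** A scheme is *perfect* if $K$ has an interior point and every component has both pumps.

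**Theorem 4.4** (Proof in Appendix A.2). *For every scheme $S$, the cones $\Gamma_j$ are rational polyhedral, and $\Gamma_j$ and $\Lambda_j$ are computable. Moreover, one can compute finitely many perfect schemes such that:*

- *each has a nonempty language and depth at most that of $S$;*
- *their unknowns include those of $S$;*
- *together they have the same executions as $S$, viewed as words with values for the unknowns of $S$;*
- *weights that are substochastic for $S$ are substochastic for them.*

This adapts the Kosaraju–Lambert–Mayr decomposition [15, 16, 17] and its extension to nested zero tests [20]. We give a full proof because we must preserve words and property (U), and not only reachability.

### 4.3 Lower Bounds from Frequencies

For the rest of this section, $S$ is perfect and the weights are substochastic. In particular, the loops of each component have total weight at most $1$.

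For a finitely supported function $\varphi\ge0$ on the loops of $C_j$, put $|\varphi|=\sum_\gamma\varphi(\gamma)$ and
$$H(\varphi)=\sum_\gamma\varphi(\gamma)\log\frac{\varphi(\gamma)}{|\varphi|\,\mathrm{wt}(\gamma)},\qquad
I_j(\delta)=\inf\Big\{H(\varphi):\sum_\gamma\varphi(\gamma)\Delta(\gamma)=\delta\Big\}.$$
Terms with $\varphi(\gamma)=0$ are zero.

By the log-sum inequality, $H$ and $I_j$ are nonnegative, convex and positively homogeneous. The function $I_j$ is finite exactly on $D_j$, so it is continuous on $\operatorname{ri}\Gamma_j$. Define
$$I(\kappa)=\sum_jI_j(\delta_j(\kappa)),\qquad V(S)=\inf\{I(\kappa):\kappa\in K,\ n(\kappa)=1\}\in[0,\infty].$$

**Lemma 4.5.** *For every rational interior point $\kappa$ and every $\varepsilon>0$, there is $N\ge1$ with the following property. For every admissible $\xi$ and all large integers $\nu$, the words of the executions with solution $\xi+\nu N\kappa$ have total weight at least $\exp(-\nu N(I(\kappa)+\varepsilon))$.*

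*Proof.* Let $u_j$ and $u'_j$ be the up-pump and down-pump of $C_j$. For rational $\tau>0$, put
$$\tilde\delta_j=\delta_j(\kappa)-\tau\Delta(u_ju'_j),\qquad
\alpha_j=c_j(\kappa)+\tau A_j\Delta(u_j),\qquad
\alpha'_j=c'_j(\kappa)-\tau A_j\Delta(u'_j).$$
Then $\alpha'_j=\alpha_j+A_j\tilde\delta_j$. Fix $\tau$ small enough that:

- $\alpha_j$ and $\alpha'_j$ are strictly positive, which follows from the pumps for pinned coordinates and from interiority for the others;
- $\tilde\delta_j\in\operatorname{ri}\Gamma_j$ and $\sum_jI_j(\tilde\delta_j)<I(\kappa)+\varepsilon/2$;
- $\prod_j\mathrm{wt}(u_ju'_j)^\tau\ge e^{-\varepsilon/4}$.

Choose $\varphi_j$ with total effect $\tilde\delta_j$ and $\sum_jH(\varphi_j)<I(\kappa)+\varepsilon/2$. We may take $\varphi_j$ rational, because the choices with a given finite support form a rational polyhedron on which $H$ is continuous.

Let $N$ clear the denominators of $\tau$, $\kappa$ and all $\varphi_j$. Let $B_j$ be the set of concatenations that use each loop $\gamma$ exactly $N\varphi_j(\gamma)$ times. By (U), different orderings give different words. Stirling's formula then gives
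$$\log\mathrm{wt}(B_j)=-NH(\varphi_j)+O(\log N).$$
Take $N$ large enough that $\prod_j\mathrm{wt}(B_j)\ge e^{-N(I(\kappa)+\varepsilon/2)}$.

We need one more condition on $N$. Fix finitely many loops whose effects generate $\Lambda_j$. Subtracting a small multiple of their total effect from $\delta_j(\kappa)$ leaves a point of $\operatorname{ri}\Gamma_j\subseteq D_j$. So we may assume that $N\delta_j(\kappa)$ is a nonnegative integer combination of loop effects in which each of these generators occurs.

Now let $\xi$ be admissible. Then $\delta_j(\xi)$ is the effect of an entry-to-exit walk plus an integer combination of the generators. Adding a fixed multiple of $N\kappa$ to $\xi$ makes all coefficients nonnegative. We may therefore assume that $\delta_j(\xi)=\Delta(w_j)$ for an entry-to-exit walk $w_j$.

In component $C_j$, consider the walks
$$u_j^{\,\nu N\tau}\;\beta_1\cdots\beta_\nu\;w_j\;(u'_j)^{\nu N\tau},\qquad\beta_1,\dots,\beta_\nu\in B_j .$$
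Their effect is $\delta_j(\xi+\nu N\kappa)$. We check the counters, with constants independent of $\nu$.

- In the first factor, counters pinned at the entry stay nonnegative by the definition of a pump. The others stay within $O(1)$ of the segment from $\nu Nc_j(\kappa)$ to $\nu N\alpha_j$, on which they are of order $\nu$.
- In $\beta_1\cdots\beta_\nu w_j$, all counters stay within $O(1)$ of the segment from $\nu N\alpha_j$ to $\nu N\alpha'_j$.
- The last factor is symmetric to the first.

So for large $\nu$, every choice gives an execution. The words of $B_j$ all have the same length, so different choices give different words. Their total weight is at least a positive constant times $e^{-\nu N(I(\kappa)+3\varepsilon/4)}$. ∎

Let $\mathcal N(S)$ be the set of values of $n$ in admissible solutions.

**Corollary 4.6.** *If $V(S)=\infty$, then $n$ is bounded over all executions. Otherwise one can compute $M_S\ge1$ with $\mathcal N(S)+M_S\subseteq\mathcal N(S)$, and*
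$$\mathrm{wt}(L_n(S))\ge e^{-(V(S)+o(1))n}\qquad\text{as } n\to\infty\text{ in }\mathcal N(S).$$
*It is decidable which case holds.*

*Proof.* The sum of an interior point and any point of $K$ is interior, and $I$ is finite at interior points. Hence $V(S)=\infty$ exactly when $n$ vanishes on $K$, which linear programming decides. In that case $n$ is bounded, because the solutions of all executions lie in a polyhedron with recession cone $K$.

Otherwise, scale a rational interior point with $n>0$ until it is integral and each $\delta_j$ lies in $\Lambda_j$. Its $n$-coordinate serves as $M_S$.

Let $\varepsilon>0$. Mix a near-optimal point of $K\cap\{n=1\}$ with an interior one, and approximate the result by a rational point. This gives a rational interior $\kappa$ with $n(\kappa)=1$ and $I(\kappa)<V(S)+\varepsilon$. Take $N$ from Lemma 4.5, and apply the lemma to one admissible solution from each residue class modulo $N$ that meets $\mathcal N(S)$. ∎

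### 4.4 Exponential Templates from Duality

**Theorem 4.7.** *For every finite $V'\le V(S)$, there are vectors $\theta_j\in\mathbb R^d$ and positive functions $h_j$ on the nodes of $C_j$, equal to $1$ at the entry, such that*
$$\sum_j\theta_j\cdot\delta_j(\kappa)\ \ge\ V'\,n(\kappa)\qquad\text{for all }\kappa\in K_\Phi, \tag{2}$$
$$\sum_{q\xrightarrow{w}q'}\mathrm{wt}(w)\,e^{\theta_j\cdot\Delta(w)}\,h_j(q')\ \le\ h_j(q)\qquad\text{for all nodes } q\text{ of }C_j. \tag{3}$$
*The sum in (3) ranges over the blocks leaving $q$. Conversely, (2) and (3) with positive $h_j$ imply $V'\le V(S)$.*

*Proof.* We have $I\ge V'n$ on $K_\Phi$, because $I\ge0$ and $I=\infty$ on $K_\Phi\setminus K$. An interior point lies both in $K_\Phi$ and in the relative interior of the domain of $I$.

We use Fenchel's duality theorem in its polyhedral form [25, Theorem 31.1]. Suppose a proper convex function dominates a polyhedral concave function, and the relative interior of the first domain meets the second domain. The theorem then provides an affine function between the two.

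Apply this to $I$ and the restriction of $V'n$ to $K_\Phi$. Both vanish at $0$, so the affine function is linear. It lies below $I$, so it depends only on the $\delta_j$. We obtain vectors $\theta_j$ that satisfy (2) and $\theta_j\cdot\delta\le I_j(\delta)$ for all $\delta$.

Take any finite nonempty set of loops, and on it put $\varphi(\gamma)=\mathrm{wt}(\gamma)e^{\theta_j\cdot\Delta(\gamma)}$. If $\delta$ is the total effect of $\varphi$, then
$$H(\varphi)=\theta_j\cdot\delta-|\varphi|\log|\varphi|.$$
Since $H(\varphi)\ge\theta_j\cdot\delta$, we get $|\varphi|\le1$. Thus
$$\sum_{\text{loops }\gamma}\mathrm{wt}(\gamma)\,e^{\theta_j\cdot\Delta(\gamma)}\le1. \tag{4}$$

For a node $q$ other than the entry, let $h_j(q)$ be the sum of $\mathrm{wt}(w)e^{\theta_j\cdot\Delta(w)}$ over the walks from $q$ that stop on first reaching the entry. This sum is positive by strong connectivity. It is finite by (4), since prefixing a fixed simple path from the entry to $q$ turns these walks into distinct loops. Then (3) is an equality away from the entry, and at the entry it is (4).

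Conversely, iterating (3) gives (4). The log-sum inequality then gives $\theta_j\cdot\delta\le I_j(\delta)$, so (2) implies $V'\le V(S)$. ∎

## 5 A Sound and Complete Algorithm without Zero Tests

Throughout this section, $\mathcal Z=\emptyset$. The schemes then have depth $0$, so every edge carries a single letter.

***The ExactRate Algorithm.*** The algorithm has four steps.

***Step 1 (Building schemes).*** Apply Proposition 4.2 to the program.

***Step 2 (Decomposition).*** Replace the schemes by perfect ones using Theorem 4.4. Discard those with $V(S)=\infty$. By Corollary 4.6, the others describe all violating runs for $n$ at least some $n_0$.

***Step 3 (Residue classes).*** Let $M$ be the product of the numbers $M_S$. Call $S$ *active for* $r$ if it has an admissible solution with $n\equiv r\pmod M$. Integer linear programming decides this. For an active scheme, $\mathcal N(S)$ contains all large $n\equiv r$.

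***Step 4 (Optimization).*** Substitute $y_j=e^{\theta_j}$ coordinatewise and $\rho=e^{-V'}$. Then (3) becomes a finite system of Laurent polynomial inequalities. Condition (2) becomes
$$\rho^{\,n(\kappa)}\prod_jy_j^{\delta_j(\kappa)}\ge1$$
for $\kappa$ in a finite integral generating set of $K_\Phi$.

By Theorem 4.7, $e^{-V(S)}$ is the least $\rho>0$ for which this system has a positive solution. Quantifier elimination over the reals computes it as an algebraic number, together with algebraic witnesses $y_j,h_j$. Output
$$\rho_r=\max\{e^{-V(S)}: S\text{ is active for } r\},\qquad\text{where }\max\emptyset=0. \tag{5}$$

Corollary 4.6 shows that $\rho_r$ is a lower bound on the rate. For the upper bound we construct a pre fixed-point of the original program. This uses a special feature of the schemes from Step 2. Write $x_j$ for the program valuation on entering $C_j$.

**Lemma 5.1** (Proof in Appendix B.1). *Each scheme from Step 2 has the following properties.*

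- *(a) We have $m\ge1$, and $C_m$ is a single node without edges or counters.*
- *(b) Each bridge $a_{j+1}$ is a letter that labels no edge leaving the exit of $C_j$.*
- *(c) All unknowns are affine functions of $n,x_1,\dots,x_m,\delta_m$. In these terms, $\Phi$ says that $n\ge0$ and $x_j\in P_j$ for $0\le j\le m$, where the $P_j$ are rational polyhedra and $x_0=\mathbf b+n\mathbf v$.*

***Monitors.*** By (b), a scheme can run alongside the program as a deterministic *monitor*. It starts at the entry of $C_0$ and follows the edge labelled by the current letter. At the exit of $C_j$, it crosses the bridge if the letter is $a_{j+1}$ and the new valuation lies in $P_{j+1}$. In all other cases it dies.

Fix $r$, and run the monitors of all schemes active for $r$. Let $q$ denote the tuple of their positions, which ranges over a finite set. For $n\ge n_0$ with $n\equiv r$, every violating run brings some monitor to its last node.

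**Lemma 5.2** (Proof in Appendix B.2). *One can compute a Presburger set $\mathit{Inv}$ of triples $(\ell,x,q)$ such that:*

- *it contains the initial triples for all $n\ge n_0$ with $n\equiv r\pmod M$;*
- *it is closed under steps;*
- *in each of its triples at $\ell_{\rm f}$, some monitor is at its last node.*

**Theorem 5.3** (Completeness of exponential certificates). *For every $\emptyset$-program and residue $r$, one can compute finitely many Presburger sets of states $\mathit{Inv}_q$ and finitely many vectors $\theta_{q,s}$ with the following property. There are constants $C,\bar m,n_0$ such that, for every $\eta\in(0,1)$, suitable coefficients $g_{q,s}\ge0$ make*
$$f_\eta(\ell,x)=\min\Big(1,\ \min_{q:\,(\ell,x)\in \mathit{Inv}_q}\ \sum_sg_{q,s}\,e^{\eta\,\theta_{q,s}\cdot x}\Big),$$
*set to $0$ at $\ell_{\rm t}$, a pre fixed-point with*
$$f_\eta(\sigma_n)\le C\,(1-\eta)^{-\bar m}\,\rho_r^{\,\eta n}\qquad\text{for all } n\ge n_0,\ n\equiv r\pmod M .$$

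*Proof.* Consider one active scheme, and take $\theta_j,h_j$ from Step 4 with $V'=V(S)$.

*Slopes at the bridges.* By Lemma 5.1(c), a point of $K_\Phi$ is given by independent choices of $n\ge0$ with $n\mathbf v\in\operatorname{rec}P_0$, of points $\hat x_j\in\operatorname{rec}P_j$ for $j\ge1$, and of $\delta_m$. Here $\operatorname{rec}$ denotes the recession cone. With $\hat x_0=n\mathbf v$, inequality (2) reads
$$\sum_{j<m}\theta_j\cdot(\hat x_{j+1}-\hat x_j)+\theta_m\cdot\delta_m\ \ge\ V(S)\,n .$$
The value $n=1$ is allowed because $V(S)<\infty$. Varying one choice at a time gives
$$\theta_m=0,\qquad\theta_0\cdot\mathbf v\le-V(S),\qquad(\theta_{j+1}-\theta_j)\cdot\hat x\le0\ \text{ for }\hat x\in\operatorname{rec}P_{j+1}.$$
A polyhedron is the sum of a polytope and its recession cone. So there is $\beta\ge1$ such that, for all $j<m$ and $x'\in P_{j+1}$,
$$e^{\theta_{j+1}\cdot x'}\le\beta\,h_j(\mathrm{exit})\,e^{\theta_j\cdot(x'-\Delta(a_{j+1}))}. \tag{6}$$

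*One monitor.* For a node $o$ of $C_j$, define
$$F_S(x,o)=\Big(\frac{\beta}{1-\eta}\Big)^{m-j}\big(h_j(o)\,e^{\theta_j\cdot x}\big)^\eta .$$
Let $F_S=0$ when the monitor is dead. At the last node, $F_S=1$.

We claim that $F_S$ does not increase in expectation. Fix a nonterminal program state and a node $o$ of $C_j$. Let $\pi$ be the probability that the monitor crosses a bridge in the next step. By (6), crossing contributes at most $(1-\eta)\pi F_S(x,o)$ to the expectation.

A fork that follows an edge $o\xrightarrow{a}o'$ multiplies $F_S$ by $G_a^\eta$, where $G_a=e^{\theta_j\cdot\Delta(a)}h_j(o')/h_j(o)$. Distinct forks give distinct letters, and the forks that follow edges have total probability at most $1-\pi$. Using $G^\eta\le\eta G+1-\eta$ and (3), we get
$$\sum_a\mathrm{wt}(a)\,G_a^\eta\ \le\ \eta+(1-\eta)(1-\pi).$$
Adding $(1-\eta)\pi$ gives at most $1$, which proves the claim.

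*All monitors.* Let $F(x,q)$ be the sum of the $F_S$ over the active schemes, and let $\mathit{Inv}_q=\{(\ell,x):(\ell,x,q)\in \mathit{Inv}\}$. Define $f_\eta$ as in the statement, with $F(x,q)$ as the inner sum. Lemma 5.2 gives $f_\eta=1$ at $\ell_{\rm f}$.

At a nonterminal state with $f_\eta=1$, the pre fixed-point inequality is trivial. Otherwise $f_\eta(\ell,x)=F(x,q)$ for some $(\ell,x,q)\in \mathit{Inv}$. All successors of this triple lie in $\mathit{Inv}$, so $f_\eta\le F$ at them, and the claim gives the inequality.

Finally, the initial value of $F_S$ is at most a constant times $(1-\eta)^{-m}e^{-\eta V(S)n}$, where the constant does not depend on $\eta$. Summing over the active schemes gives the stated bound. ∎

**Theorem 5.4** (Exact rates). *For every $\emptyset$-program, ExactRate computes a period $M$ and algebraic numbers $\rho_r\in[0,1]$ such that $p_n^{1/n}\to\rho_r$ along $n\equiv r\pmod M$. If $\rho_r=0$, then $p_n=0$ for all large $n$ in the class. Otherwise*
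$$e^{-o(n)}\rho_r^{\,n}\ \le\ p_n\ \le\ n^{O(1)}\rho_r^{\,n}.$$

*Proof.* The lower bound is Corollary 4.6. The upper bound, including the case $\rho_r=0$, is Theorem 5.3 with $\eta=1-1/n$. ∎

**Remark 1.** It follows that exponential decay of $p_n$ is decidable for $\emptyset$-programs. Also, on each residue class, $p_n$ cannot decay faster than exponentially without eventually vanishing.

## 6 An Algorithmic Approach to Nested Zero Tests

Now let $\mathcal Z$ be a chain. Steps 1–3 still apply, and we define $\rho_r$ by (5). However, the sums in (3) are now infinite, so we must bound their tails effectively. We add a variable that counts steps. The length of a word is then a linear function of its effect.

**Lemma 6.1.** *There is a procedure that takes a perfect scheme $S$ with substochastic weights and rationals $V'$ and $\varepsilon>0$. If it halts, it outputs $C$ such that*
$$\mathrm{wt}\{w\in L_n(S):|w|\le t\}\le C\,e^{\varepsilon t-V'n}\qquad\text{for all } n,t. \tag{7}$$
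*It halts whenever $V'\le V(S)$.*

*Proof.* We use induction on the depth of $S$.

*The search.* The procedure tries in parallel all rational vectors $\theta'_j$ that satisfy (2), and all rational letter weights $\mathrm{wt}_j$ with
$$\mathrm{wt}_j(a)>\mathrm{wt}(a)\,e^{\theta'_j\cdot\Delta(a)-\varepsilon}.$$
For each choice, it seeks finite upper bounds $W_j$ on the total $\mathrm{wt}_j$-weight of the entry-to-exit walks of $C_j$.

By (2), linear programming yields $C'$ with $\sum_j\theta'_j\cdot\delta_j\ge V'n-C'$ on all solutions of $\Phi$. The left side of (7) is therefore at most
$$e^{C'+\varepsilon t-V'n}\prod_jW_j\prod_j\mathrm{wt}(a_j).$$

*A good choice exists.* Suppose $V'\le V(S)$, and take $\theta_j,h_j$ from Theorem 4.7. The solutions of (2) form a rational polyhedron, so we can take $\theta'_j$ arbitrarily close to $\theta_j$. Hence some choice also satisfies $\mathrm{wt}_j(a)\le\mathrm{wt}(a)e^{\theta_j\cdot\Delta(a)-\varepsilon/2}$. For that choice, (3) implies:

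- (i) for every edge language $E$ of $C_j$, we have $\mathrm{wt}_j\{w\in E:|w|=t\}=O(e^{-\varepsilon t/2})$;
- (ii) the matrix of total $\mathrm{wt}_j$-weights of blocks between nodes has spectral radius at most $e^{-\varepsilon/2}$.

It now suffices to produce upper bounds on $\mathrm{wt}_j(E)$ that are always valid and that converge when (i) holds. By (ii), they eventually form a rational matrix $\bar Q$ of spectral radius below $1$. An entry of $(\mathrm{Id}-\bar Q)^{-1}$ then serves as $W_j$.

*Bounding $\mathrm{wt}_j(E)$.* This is trivial if $E$ has depth $0$. Otherwise put $s=\mathrm{wt}_j(\Sigma)$ and use the letter weights $\mathrm{wt}_j/s$, which are substochastic for every scheme. In the schemes presenting $E$, take the length of the word as the parameter $n$, and apply Theorem 4.4.

By (i) and Corollary 4.6, every resulting scheme $S'$ has $V(S')\ge\log s+\varepsilon/2$. For each $S'$, run the procedure of smaller depth in parallel on all rational pairs $(V'',\varepsilon'')$ with $\varepsilon''>0$ and $V''-\varepsilon''>\log s$. One of these calls halts.

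Taking $t=n$ in the outputs gives an explicit geometrically decaying bound on $\mathrm{wt}_j\{w\in E:|w|=n\}$. Each of these terms is also computable exactly, since membership in $E$ reduces, by induction, to finitely many factorizations and integer linear systems. Partial sums plus tail bounds give the required approximations. ∎

**Theorem 6.2.** *Let $\mathcal Z$ be a chain. Given a concentrated $\mathcal Z$-program and its constant $\chi$, one can compute $M$ such that $p_n^{1/n}$ has a limit $\rho_r$ along each residue class modulo $M$. Each $\rho_r$ can be computed to any precision. It is decidable whether $\rho_r=0$, and in that case $p_n=0$ for all large $n$ in the class.*

*Proof.* If no scheme is active for $r$, then $p_n=0$ for large $n\equiv r$. Otherwise $\rho_r>0$, and Corollary 4.6 gives $\liminf p_n^{1/n}\ge\rho_r$ along the class.

Suppose the procedure of Lemma 6.1 halts on $(V',\varepsilon)$ for every active scheme. Apply (1) and (7) with $t=Dn$, where $D$ is any positive integer. This gives
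$$\limsup p_n^{1/n}\le\max\big(e^{\varepsilon D-V'},\ e^{\chi-D/\chi}\big). \tag{8}$$
The procedure halts for all rational $V'\le-\log\rho_r$ and $\varepsilon>0$. Taking $D$ large and then $\varepsilon$ small shows that the limit is $\rho_r$. It also shows that the bounds (8) form an enumerable set with infimum $\rho_r$.

For lower bounds, enumerate the active schemes, the rational $\kappa\in K$ with $n(\kappa)=1$, and the rational finitely supported $\varphi_j$ with total effect $\delta_j(\kappa)$. Each number $\exp(-\sum_jH(\varphi_j))$ is at most $\rho_r$. Their supremum is $\rho_r$, by the rational approximations in Section 4.3. Run both enumerations until they are within the desired precision. ∎

**Remark 2.** Formula (5) can fail here without concentration. Consider a walk with negative drift, reflected at $0$, that runs until it violates $z<n$. Then $p_n=1$, although reaching $n$ in any one excursion is exponentially unlikely.

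## 7 Hardness Results

**Theorem 7.1.**

- *(a) No primitive recursive algorithm approximates the rates of $\emptyset$-programs within $1/3$.*
- *(b) With one zero test on one variable, and all runs of length $O(n)$, the rate can be transcendental. It is undecidable whether the rate equals $1/2$.*
- *(c) Suppose $\mathcal Z$ contains two incomparable sets. Then no algorithm approximates the rate within $1/3$, even if the rate is known to exist and all runs have length $O(n)$.*

*Proof.* (a) Simulate a VASS by choosing its transitions at random, and exit when a counter becomes negative. Add a random option to stop, which fails the assertion exactly at the target configuration. With $\mathbf v=0$, the rate is $1$ if the target is reachable and $0$ otherwise. VASS reachability is not primitive recursive [23, 24].

(c) Take incomparable $Z,Z'\in\mathcal Z$. Use a variable of $Z\setminus Z'$ and a variable of $Z'\setminus Z$ as the counters of a Minsky machine, and keep the other variables of $\bigcup\mathcal Z$ at zero. Simulate $n$ steps and fail if the machine halts. The rate is $1$ if it halts and $0$ otherwise.

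(b) For transcendence, use Section 3.3 with the extra variable $z=x+y$ and the test $z=0\wedge x\ge0\wedge y\ge0$.

For undecidability, let $\mathcal M$ be a Minsky machine with counters $x_1,x_2$, both initially zero. Our program maintains $z=x_1+x_2$ and a sign, initially $+$. It exits as soon as a counter is negative.

The subroutine $\mathsf{confirm}(x_i)$ decrements the *other* counter until $z=0$. It then restarts $\mathcal M$ with sign $+$. The program survives this subroutine exactly when $x_i=0$.

The program proceeds in *ticks* and fails the assertion after surviving $n$ of them. Each tick rolls a fair eight-sided die and acts as follows. Faces not listed cause an exit.

| Position | Faces |
|---|---|
| Test-and-decrement of $x_i$ | 1: decrement $x_i$ and take the nonzero branch. 2: take the zero branch. 3: decrement and then increment $x_i$, flip the sign, and take the zero branch. 4–5: $\mathsf{confirm}(x_i)$. 6: go to cleanup. |
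| Increment | 1: execute the instruction. 2–4: go to cleanup. |
| Cleanup | 1–4: decrement $x_1$. 5–8: $\mathsf{confirm}(x_1)$. |
| Halt | Five faces go to cleanup if the sign is $+$, and three if it is $-$. |

Runs have boundedly many switches. They have length $O(n)$, since the decrements in $\mathsf{confirm}$ are paid for by earlier increments. Except at Halt, exactly four faces survive, whatever the counter values.

Call the period between two starts of $\mathcal M$ a *round*, and count probabilities within a round with their signs. When $x_i\ge1$, faces 2 and 3 cancel. When $x_i=0$, faces 1 and 3 exit. By induction, after $t$ ticks the signed probability of a configuration of $\mathcal M$ is $8^{-t}$ if it is the true $t$-th configuration, and $0$ otherwise.

If $\mathcal M$ does not halt, the two signs are therefore equally likely at Halt at every tick. So $p_n=2^{-n}$.

Suppose $\mathcal M$ halts after $t_0$ steps. Put $R(s)=\sum_w\mathrm{wt}(w)\,s^{\mathrm{ticks}(w)}$, summed over complete rounds. At $s=2$, each surviving face has weight $1/4$, so away from Halt the weights define a Markov chain. This chain almost surely ends the round or reaches Halt, since each instruction leads to cleanup with probability at least $1/4$. Halt multiplies the weight by $1\pm\frac14$, according to the sign. Hence
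$$R(2)=1+4^{-t_0-1}>1 .$$

So $R(s)>1$ for some $s<2$, and $\sum_np_ns^n\ge\sum_iR(s)^i=\infty$. Since $p_n$ is nonincreasing, the limits from Theorem 6.2 all coincide. Their common value is at least $1/s>1/2$. ∎

## 8 Related Works

***Probability Bounds for Assertion Violation.*** Our starting point is [1], which introduced the convex synthesis of exponential pre fixed-points after the martingale methods of [2, 3, 4]. Inequality (3) is its constraint for one component. Its lower-bound algorithm applies Jensen's inequality to the original fork probabilities, whereas Section 4.3 optimizes over all frequencies.

Later work gives lower-bound rules without almost-sure termination [8], and complete or relatively complete proof rules for general programs [5, 6, 7]. Theorem 5.3 covers fewer programs. In return, one computable finite template attains the true rate on an infinite family of inputs.

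***Large Deviations.*** The closest probabilistic result is due to Garbit and Raschel [9]. They identify the survival rate of a random walk in a convex cone with an optimal exponential bound. Their theorem allows general step distributions, but it has no control states and assumes nondegenerate steps and a start deep enough in the cone. Large deviation principles for queueing models [10, 11] assume a communication condition.

Gamarnik [12] proved undecidability results for the rates of walks that can test every coordinate for zero. Theorem 7.1(c) is the same phenomenon, included to complete the classification. Other quantitative questions about probabilistic counter systems are studied in [13, 14]. The multinomial estimate in Lemma 4.5 and the entropy identity in Theorem 4.7 are standard [27].

***Vector Addition Systems.*** Perfectness and pumps come from [15, 16, 17]. Ranking components by the dimension of their cycle effects is due to Leroux and Schmitz [18], and our treatment of missing pumps follows Rackoff [21].

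Reinhardt [19] proved reachability decidable for nested zero tests. Guttenberg, Czerwiński and Lasota [20] gave a decomposition for that model in which edges carry systems with fewer tests. Our block languages follow their idea.

These works concern which configurations are reachable, and we claim no new result on that question. Theorem 5.3 uses Leroux's theorem on Presburger invariants [22] and extends it from probability zero to exponential rates. The encoding in Theorem 7.1(b) is in the spirit of Jančar's weak simulation of zero tests [26].

## 9 Conclusion and Future Work

For additive programs with boundedly many switches, the true decay rates are computable algebraic numbers, and piecewise exponential certificates are complete for them. For concentrated programs, nested zero tests preserve approximability but make exact comparison undecidable. Two non-nested tests rule out approximation.

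It remains open whether the certificates extend to nested tests, and whether the rates for nested tests are computable without concentration. Recursive programs and non-additive affine updates are further directions.

## A Proofs of Section 4

We use two operations.

***Restriction.*** A block language can be restricted by a Presburger condition on the effect, since such a condition is a finite union of projections of integer linear systems. It can also be restricted by requiring $c+A\Delta(u)\ge0$ for all prefixes $u$. For this, add the rows of $A$ as counters to every component of the presenting schemes, and define their entry values in $\Phi$. Neither operation increases the depth or affects substochasticity.

When we only ask whether a suitable block exists, the vector $c$ may itself be an unknown that occurs in the Presburger condition.

***Flattening.*** Consider a graph with block languages, counters, an entry and an exit. Suppose it satisfies (U) but is not necessarily strongly connected. Delete the edges with empty languages.

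An entry-to-exit walk passes through one of finitely many sequences of strongly connected parts and connecting edges. For each sequence, the parts become components. A connecting edge of depth $0$ becomes a bridge. Any other connecting edge is replaced by one of its presenting schemes, placed between empty bridges, with the graph's counters added.

Linear equations express the total effect and the intermediate counter values. The components spliced in have smaller depth than the edge they replace.

### A.1 Proof of Proposition 4.2

The emptiness tests needed for flattening are supplied by Theorem 4.4, whose proof does not use this proposition.

Cut a violating run at its switches into at most $k+1$ *phases*. Enumerate the modes and the switching letters. The last phase is a single state at $\ell_{\rm f}$.

Fix the mode $\mu$ of another phase. A zero test involving a variable that is negative in $\mu$ fails throughout the phase. Let $Z_1\subset\dots\subset Z_l$ be the remaining tests, and put $Z_0=\emptyset$.

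For $0\le i\le l$, define a substochastic Markov chain $X_i$. Its states are pairs $(\ell,y)$, where $\ell$ is nonterminal and watches exactly the inequalities of $\mu$, and $y\in\mathbb N^{Z_i}$. It selects transitions using the truth values in $\mu$, the true answers to the tests $Z_1,\dots,Z_i$, and negative answers to all other zero tests. Forks that leave this state space are dropped. Each remaining fork is paired with $\mu$ to form a letter.

We show by induction that the paths of $X_i$ between two given locations are described by finitely many schemes of depth at most $i$, with the initial and final $y$ among the unknowns. For $i=0$, flatten a finite graph.

For $i\ge1$, call a path *positive* if $y\ne0$ at all its states. A positive path of $X_i$ is exactly a path of $X_{i-1}$ along which the variables of $Z_i\setminus Z_{i-1}$ and the quantity $\sum_{z\in Z_i}z-1$ stay nonnegative. Adding these as counters describes the positive paths in depth at most $i-1$.

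A first-return path from $(\ell,0)$ to $(\ell',0)$ is either one letter, or a positive path with a letter on each side. These paths form a block language of depth at most $i$. The graph on locations with these edge languages records the first returns of a Markov chain. It therefore satisfies (U) and is substochastic.

A path that is not positive is a walk in this graph, possibly preceded by a positive path and a letter, and possibly followed by a letter and a positive path. Flattening completes the induction.

A phase with mode $\mu$ is exactly a path of $X_l$ along which the slacks of $\mu$ stay nonnegative. Add the slacks as counters, and join the phases with the switching letters as bridges. In $\Phi$, express all valuations through $\mathbf b+n\mathbf v$ and the effects, and require the switching forks to be enabled. This last requirement is Presburger. When $\mathcal Z=\emptyset$, it depends only on the modes and adds no constraint to $\Phi$. ∎

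### A.2 Proof of Theorem 4.4

We use induction on the depth. By the induction hypothesis, emptiness is decidable for the block languages of $S$ and their restrictions, and witnesses can be found by enumeration.

The proof of Lemma 4.5 uses only the definition of perfectness. We may therefore apply it here, with the weights $1/|\Sigma|$.

***Computing $\Gamma_j$ and $\Lambda_j$.*** Let $E$ be an edge language of $C_j$. If it has depth $0$, put $R_E=\{0\}$. Otherwise, present $E$ by perfect nonempty schemes $S'$. Let $R_E$ be the sum of the images of their cones $K$ under the map $\kappa\mapsto\sum_i\delta_i(\kappa)$. It is a rational polyhedral cone, and $\Delta(E)$ lies in the sum of $R_E$ and a bounded set.

We have $R_E\subseteq\Gamma_j$. Indeed, let $y$ be the image of a rational interior point of some $S'$. Lemma 4.5 gives blocks of $E$ with effects $y_0+\nu Ny$ for all large $\nu$. Placing them in a fixed closed walk shows that $y\in\Gamma_j$. Rational interior points are dense in the cone of $S'$, so the inclusion follows.

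Start with one block of $E$, and build a set $E_0\subseteq E$ by repeatedly adding a block whose effect is outside $\Delta(E_0)+R_E$. This process stops. To see why, write $R_E=\{y:Gy\ge0\}$ with $G$ integral. The vectors $G\Delta(w)$ are integral and bounded below, so Dickson's lemma applies.

Next, enlarge $E_0$ until $\Delta(E)$ lies in the affine lattice generated by $\Delta(E_0)$. This stops because ascending chains of subgroups of $\mathbb Z^d$ are finite.

Consider the finite graph that uses only the blocks in the sets $E_0$. The effects of its simple cycles generate $\Lambda_j$. Together with the cones $R_E$, they generate $\Gamma_j$.

***Ranks.*** The *rank* of a component is the triple
$$(\text{depth},\ \ \dim\Gamma+\text{number of counters},\ \ \text{number of unpinned coordinates}),$$
ordered lexicographically.

We replace an imperfect scheme by finitely many schemes with the same executions. In each of them, one component is replaced by finitely many components of smaller rank. The multiset order is well-founded, so by König's lemma the process terminates. Old unknowns and constraints always remain in $\Phi$.

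Let $P$ be the polyhedron of real solutions of $\Phi$ with $\delta_j+\Delta(\bar w_j)\in\Gamma_j$ for all $j$. It contains the solution of every execution. If $P$ is empty, discard the scheme. Otherwise $P$ is the sum of a polytope and $K$. So every rational linear form that vanishes on $K$ has a computable bound on $P$.

We have $\Gamma_j+\operatorname{ri}\Gamma_j\subseteq\operatorname{ri}\Gamma_j$, so witnesses for the individual interiority conditions add up to an interior point. An imperfect scheme therefore falls into one of three cases.

***Case 1: an unpinned coordinate vanishes on $K$.*** This coordinate is bounded on $P$. Branch on its value and pin it. The third entry of the rank decreases.

***Case 2: $\delta_j(K)$ misses $\operatorname{ri}\Gamma_j$.*** The convex set $\delta_j(K)$ then lies in a proper face of $\Gamma_j$. So there is an integer vector $\lambda$ that is nonnegative and not identically zero on $\Gamma_j$, with $\lambda\cdot\delta_j=0$ on $K$.

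Let $\psi(q)$ be the least value of $\lambda\cdot\Delta(w)$ over walks from the entry to $q$. It is finite, because closed walks have nonnegative value. It can be computed from the sets $E_0$, because $\lambda\ge0$ on each $R_E$.

Define the *excess* of a block $q\xrightarrow{w}q'$ as
$$\psi(q)+\lambda\cdot\Delta(w)-\psi(q').$$
This is a nonnegative integer. In an execution, the excesses in $C_j$ sum to $\lambda\cdot\delta_j-\psi(\mathrm{exit})$, which is at most a computable integer $B\ge0$.

Take copies $0,\dots,B$ of the graph. Blocks of excess zero stay in their copy, and the other blocks move to the next copy. Start in copy $0$, branch on the final copy, and flatten.

The spliced components have smaller depth. Every other new component has the same counters as before and a cone contained in $\Gamma_j\cap\lambda^\perp$, which has smaller dimension.

***Case 3: a pump is missing.*** We treat up-pumps. For down-pumps, read the walks backwards.

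Let $J_0$ be the set of counters pinned at the entry, and let $T_0$ exceed all their pinned values. For $J\subseteq J_0$, a walk is *$J$-valid* from $(q,c)$, where $c\in\mathbb N^J$, if it keeps the counters of $J$ nonnegative. Let $U_J$ be the set of pairs $(q,c)$ from which some $J$-valid walk reaches the entry with all these counters at least $T_0$.

The set $U_J$ is upward closed. We compute a finite basis for it, with a witness walk for each element, by backward saturation. Start from the entry with all counters equal to $T_0$. While some pair outside the current upward closure has a valid block into it, add that pair. Each such test is an emptiness question for a restricted block language, and Dickson's lemma gives termination.

*Claim.* There is a computable $B_J$ with the following property. If a $J$-valid walk from $(q,c)$ takes each counter of $J$ above $B_J$ at some node, then $(q,c)\in U_J$.

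For $J=\emptyset$, this is strong connectivity. Otherwise choose $B_J$ so that, for every $i\in J$:

- $B_J\ge B_{J\setminus\{i\}}$;
- $B_J-T_0$ is at least the largest drop of counter $i$ along prefixes of the witness walks for $U_{J\setminus\{i\}}$.

Follow the given walk to the first node where some counter $i$ exceeds $B_J$. Every other counter exceeds $B_J$ at that node or later. By induction, the current pair, with counter $i$ omitted, lies in $U_{J\setminus\{i\}}$. Continue along a witness walk. Counter $i$ stays at least $T_0$, which proves the claim.

Since there is no up-pump, the entry with its pinned values is not in $U_{J_0}$. So in every execution, some counter $i\in J_0$ is at most $B=B_{J_0}$ at all nodes visited in $C_j$.

Branch on $i$ and on its entry and exit values, and fix those values in $\Phi$. Replace each node $q$ by the nodes $(q,b)$ with $0\le b\le B$. The edge from $(q,b)$ to $(q',b')$ keeps the blocks that take counter $i$ from $b$ to $b'$ without making it negative. Remove counter $i$ and flatten.

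Each new component either has smaller depth, or has fewer counters and a cone of no larger dimension.

***Conclusion.*** In all three cases, the blocks leaving a new node form a subset of those leaving the corresponding old node, split among disjoint edges. So (U) and substochasticity are preserved.

By Lemma 4.5, a perfect scheme has an execution exactly when it has an admissible solution. We test this by integer linear programming and discard the empty schemes. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

(a) The last component comes from the phase at $\ell_{\rm f}$, which differs from the initial phase. No refinement applies to it.

(b) In depth $0$, all bridges are letters. A switching letter carries a different mode from every edge of the preceding phase. A bridge created by flattening differs from the other letters at its source, by (U). Refinement never adds letters at a node, so the property persists.

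(c) Every counter is a slack. So each coordinate of $c_j$ or $c'_j$, including those left over from earlier refinements, is a slack evaluated at some $x_i$ or at some $x_i-\Delta(a_i)$. Apart from $n\ge0$ and the equations that define unknowns, $\Phi$ only requires such coordinates to be nonnegative or to equal constants. Each of these conditions concerns a single $x_i$. ∎

### B.2 Proof of Lemma 5.2

We use Leroux's theorem [22]. Let $X$ and $Y$ be Presburger sets of configurations of a VASS, with no run from $X$ to $Y$. Then some Presburger set contains $X$, avoids $Y$, and is closed under steps.

Call a step of the monitored program *special* if it is a switch, or if some monitor at an exit reads its bridge letter. Call the other steps *ordinary*. A monitor that reads its bridge letter either advances or dies. So there is a bound $k'$ on the number of special steps in runs from the initial triples. The special steps form a Presburger relation.

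The ordinary steps are those of a VASS. Its control holds the location, the mode and the monitor positions. Its counters hold the slacks and two vectors $x^+,x^-$ that are only incremented, with $x=x^+-x^-$.

Take the asynchronous product of copies $0,\dots,k'$ of this VASS. Each copy also stores a *snapshot* of a configuration, which never changes. Call a copy *fresh* if it correctly encodes some triple and equals its snapshot. Let $X$ be the set of configurations in which all copies are fresh.

Say that the contents of copies $0,\dots,i$ *represent* a triple *at stage $i$* if:

- snapshot $0$ encodes one of the initial triples in the statement;
- for each $i'<i$, a special step leads from the triple encoded by copy $i'$ to the triple encoded by snapshot $i'+1$;
- copy $i$ encodes the given triple.

Call a triple *bad* if it is at $\ell_{\rm f}$ and no monitor is at its last node. Let $Y$ consist of the configurations that represent a bad triple at some stage, or that represent at stage $k'$ a triple admitting a special step.

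Both $X$ and $Y$ are Presburger. A configuration reachable from $X$ represents only triples that are reachable with the stated number of special steps. So $Y$ is unreachable from $X$. Let $\mathcal J$ be the set given by Leroux's theorem.

Put a triple in $\mathit{Inv}$ if, for some $i$, it has a representation at stage $i$ such that every completion by fresh copies $i+1,\dots,k'$ lies in $\mathcal J$. This set is Presburger, and it has the required properties.

- It contains the initial triples, because $X\subseteq\mathcal J$.
- It contains no bad triple, because $\mathcal J$ avoids $Y$.
- It is closed under ordinary steps, which can be performed in copy $i$.
- It is closed under special steps. Such a step forces $i<k'$, and we take copy $i+1$ to be a fresh encoding of the successor.

Finally, these properties are decidable for any given Presburger set. So a suitable $\mathit{Inv}$ can be found by enumeration. ∎
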